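# Order-Optimal Wasserstein Continuity of the Minimum Mean-Square Error in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to universal factors, how much the minimum mean-square error (MMSE) in $n$-dimensional standard Gaussian noise can change when an arbitrary input distribution is moved by $\delta\le1$ in the Wasserstein distance $W_p$. The answer is $\delta\,(n+\min\{p/(p-1),\log(1/\delta)\})$. Thus the MMSE is globally Lipschitz for every $p>1$, without moment or peak constraints, and is not Lipschitz for $p=1$. For fixed $n$, the $W_1$ modulus is asymptotic to $\sqrt{2/\pi}\,\delta\log(1/\delta)$. For fixed $p>1$ and $n\to\infty$, the best Lipschitz constant divided by $n$ lies asymptotically between two explicit constants, approximately $0.1900$ and $0.1946$. Finally, for non-deterministic additive noise of finite variance, the MMSE is weakly continuous in the input distribution if and only if the noise has a density.**

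***Index Terms*—Minimum mean-square error (MMSE), Wasserstein distance, Fisher information, Gaussian noise, non-Gaussian noise, random codes.**

## I. Introduction

Wu and Verdú [1] proved two continuity theorems for the MMSE of a scalar additive-noise channel as a functional of the input distribution. It is weakly continuous if the noise has finite variance and a bounded continuous density [1, Theorem 4]. In Gaussian noise it obeys a Lipschitz bound in $W_r$, $r\ge2$ [1, Theorem 5]. The constant in that bound grows with the signal-to-noise ratio (SNR) and involves input moments of order $4r/(r-2)$, which for $r=2$ means the peak amplitude. This paper removes the restrictions on the input, treats every dimension and Wasserstein order, and proves matching lower bounds.

Let $X\sim P$ be any random vector in $\mathbb R^n$, let $N\sim\mathcal N(0,I_n)$ be independent of $X$, and put $Y=X+N$. Write $\eta(y)=\mathbb E[N|Y=y]$ and $\hat X(y)=y-\eta(y)$. The MMSE is
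$$m(P)=\mathbb E|X-\hat X(Y)|^2=\mathbb E|N-\eta(Y)|^2\in[0,n],$$
and $\mathsf{mmse}(X,\mathsf{snr})=m(P_{\sqrt{\mathsf{snr}}X})/\mathsf{snr}$. Let $W_p(P,Q)\in[0,\infty]$ be the minimum of $\|X-Z\|_p$ over couplings of $P$ and $Q$, using the Euclidean norm. We study
$$\omega_{n,p}(\delta)=\sup_{W_p(P,Q)\le\delta}|m(P)-m(Q)|,\qquad L_{n,p}=\sup_{\delta>0}\frac{\omega_{n,p}(\delta)}{\delta}.$$
Throughout, $1/p+1/q=1$ and logarithms are natural. The variable $\xi$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\varphi_n$ is the density of $\mathcal N(0,I_n)$.

Section II concerns Gaussian noise:

- We find $\omega_{n,p}(\delta)$ within universal factors for all $n$, $p$ and $\delta$. In particular, $L_{n,p}$ is of order $n+q$.
- For fixed $n$, we find the exact leading terms of $\omega_{n,1}(\delta)$ as $\delta\to0$ and of $L_{n,p}$ as $p\downarrow1$.
- For fixed $p>1$ and large $n$, we show that random codes operated at capacity come within $2.5\%$ of the largest possible sensitivity.

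Section III characterizes the finite-variance noises for which weak continuity holds. Section IV gives applications.

The closest later work is as follows. Kara and Yüksel [2, Theorem 2.5] proved weak continuity in the prior for bounded continuous costs, compact action sets and channels that are continuous in total variation. Their $W_1$ bound [2, Theorem 2.6] requires the cost times the channel density to be Lipschitz uniformly in the output and the action, which excludes unrestricted quadratic loss. Domanovitz and Khina [3] proved continuity of the MMSE under degradedness conditions, and noted that [1, Theorem 4] leaves out uniform, arcsine and singular noises. Polyanskiy and Wu [4] showed that differential entropy is $O(\sqrt n)$-Lipschitz in $W_2$ under regularity conditions. Dytso *et al.* [5] bounded the variation of the vector MMSE with the SNR, for a fixed input.

Several ingredients are borrowed. Applying the optimal estimator of one input to another input is the starting point of [1]; we do this infinitesimally along a transport path. The lower bounds use the sparse two-point priors of [6], the MMSE phase transition of random codes [7], and the dispersion calculation of [8]. The high-dimensional upper bound uses the incremental channel of [9] and a form of overlap concentration (cf. [10]).

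## II. Lipschitz Continuity in Gaussian Noise

### A. The modulus of continuity

**Theorem 1.** *For $n\ge1$, $1<p\le\infty$, $\mathsf{snr}>0$ and arbitrary random vectors $X,Z$ in $\mathbb R^n$,*
$$|\mathsf{mmse}(X,\mathsf{snr})-\mathsf{mmse}(Z,\mathsf{snr})|\le\frac{3(n+q)}{\sqrt{\mathsf{snr}}}\,W_p(P_X,P_Z).\tag{1}$$
*Moreover, there are universal constants $c,C>0$ such that, for all $n\ge1$, $1\le p\le\infty$ and $0<\delta\le1$,*
$$c\le\frac{\omega_{n,p}(\delta)}{\delta\,\big(n+\min\{q,\log(1/\delta)\}\big)}\le C.\tag{2}$$

*Proof:* Appendix C. ∎

**Remark 1.** For $\delta\ge1$, monotonicity gives $cn\le\omega_{n,p}(\delta)\le n$. Taking $\delta=e^{-q}$ in (2) shows that the constant in (1) has the right order in both $n$ and $q$.

The constant in (1) decreases with the SNR. At low SNR the following dimension-free bound complements it, with fourth moments in place of the peak constraint of [1].

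**Proposition 1.** *Let $X,Z$ have finite fourth moments, and put $\sigma_X=\|X-\mathbb EX\|_2$. For $\mathsf{snr}>0$,*
$$|\mathsf{mmse}(X,\mathsf{snr})-\mathsf{mmse}(Z,\mathsf{snr})|\le\Big[\sigma_X+\sigma_Z+\sqrt{2\,\mathsf{snr}}\,\big(\|X\|_4^2+\|Z\|_4^2\big)\Big]W_2(P_X,P_Z).$$

*Proof:* Appendix A. ∎

### B. The endpoint $p=1$

**Theorem 2.** *For each fixed $n$,*
$$\lim_{\delta\downarrow0}\frac{\omega_{n,1}(\delta)}{\delta\log(1/\delta)}=\sqrt{\frac2\pi},\qquad\lim_{p\downarrow1}\frac{L_{n,p}}{q}=\frac1e\sqrt{\frac2\pi}.$$

*Proof:* Appendix C. ∎

### C. High dimensions

For product distributions, the scalar case of (1) and the Cauchy–Schwarz inequality give $|m(P)-m(Q)|\le9\sqrt n\,W_2(P,Q)$. The order $n$ in Theorem 1 therefore comes from dependence among the coordinates. To locate its coefficient, define
$$\kappa_-=\max_{s>0}\int_0^\infty t\varphi(t)\frac{\operatorname{erf}(st)}{1+s^2}\,dt,\qquad\kappa_+=\int_0^\infty t\varphi(t)\max_{s>0}\frac{\operatorname{erf}(st)}{1+s^2}\,dt.$$

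**Theorem 3.** *For each fixed $1<p\le\infty$,*
$$\kappa_-\le\liminf_{n\to\infty}\frac{L_{n,p}}n\le\limsup_{n\to\infty}\frac{L_{n,p}}n\le\kappa_+.$$

*Proof:* Appendix D. ∎

Integrating by parts and putting $\rho=s^{-2}$ gives
$$\kappa_-=\max_{\rho>0}\frac{\rho}{(1+\rho)\sqrt{\pi(\rho+2)}}\approx0.1900.\tag{3}$$
The maximizer $\rho=(1+\sqrt{17})/2$ is the SNR of the codes used in the lower bound. In $\kappa_+$, the maximizing $x=st$ solves $t^2=\sqrt\pi\,xe^{x^2}\operatorname{erf}x-x^2$. Changing variables and evaluating numerically,
$$\kappa_+=\frac1{\pi\sqrt2}\int_0^\infty(1+2x^2)\exp\Big(-\frac{x^2}2-\frac{\sqrt\pi}2xe^{x^2}\operatorname{erf}x\Big)dx\approx0.1946.$$

**Remark 2.** We do not prove that $L_{n,p}/n$ converges, and we do not know whether $\kappa_-$ is the exact constant.

## III. Weak Continuity in Non-Gaussian Noise

In this section $N$ has an arbitrary law $\mu$ on $\mathbb R^n$. The MMSE of estimating $X\sim P$ from $X+N$ is $m_\mu(P)=\mathbb E|N-\mathbb E[N|X+N]|^2$.

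**Theorem 4.** *Suppose that $\mathbb E|N|^2<\infty$ and that $N$ is not deterministic. The following are equivalent:*

*a) $N$ has a Lebesgue density;*

*b) $m_\mu$ is uniformly continuous in the Lévy–Prokhorov metric;*

*c) $m_\mu$ is weakly continuous;*

*d) $m_\mu$ is $W_\infty$-continuous at the standard Gaussian input.*

*Proof:* Appendix E. ∎

The implication a) ⇒ c) extends [1, Theorem 4], and is a counterpart of [2, Theorem 2.5] for unbounded loss. The converse shows that any singular component in the noise destroys continuity.

## IV. Applications

*Fisher information.* Brown's identity [11] reads $J(X+N)=n-m(P)$ for standard Gaussian $N$. Hence Theorems 1–3 also describe the modulus of continuity of $P\mapsto J(X+N)$.

*Discretization.* Rounding an arbitrary scalar input to a grid of step $\Delta$ moves it by at most $\Delta/2$ in $W_\infty$. By (1), $\mathsf{snr}\cdot\mathsf{mmse}(X,\mathsf{snr})$ changes by at most $3\Delta\sqrt{\mathsf{snr}}$.

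*Mutual information.* Let $I(X,\gamma)=I(X;\sqrt\gamma X+N)$. For inputs of finite variance, the I-MMSE relationship [9] states that $\frac{d}{d\gamma}I(X,\gamma)=\frac12\mathsf{mmse}(X,\gamma)$. For such inputs and every $p>1$, integrating (1) gives
$$|I(X,\mathsf{snr})-I(Z,\mathsf{snr})|\le3(n+q)\sqrt{\mathsf{snr}}\,W_p(P_X,P_Z).$$
This covers $1<p<2$, which [1, Corollary 4] does not. For $p=2$ under a power constraint, [4] gives the better order $\sqrt n$. Since the codes in Lemma 4 below have bounded power per coordinate, no such improvement is possible for the MMSE.

## Appendix A: Upper Bounds

Put $\chi_q=\big\||N|^2\big\|_q$. For integer $k$,
$$\mathbb E|N|^{2k}=n(n+2)\cdots(n+2k-2)\le(n+k-1)^k.$$
Hence $\chi_q\le n+q$ and $\chi_2\le n+1$. For fixed $n$, Stirling's formula gives $\chi_q\sim2q/e$ as $q\to\infty$. By Jensen's inequality, both $|\eta(Y)|^2$ and $T(Y)=\mathbb E[|N|^2|Y]$ have $L^q$ norm at most $\chi_q$.

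**Lemma 1.** *Let $f,g$ be the output densities for the inputs $P,Q$, and let $\tau=\int(g-f)_+$. For $1<p\le2$,*
$$|m(P)-m(Q)|\le4\chi_q\tau^{1/p}.$$
*In particular, $m$ is weakly continuous.*

*Proof:* Let $S_f=2T-|\eta|^2$, computed under $P$, and define $S_g$ likewise under $Q$. Up to a constant, this is Stein's unbiased risk estimate [12]. We have $0\le S_f\le2T$ and $\int fS_f=n+m(P)$. Since $\nabla f=-\eta f$ and $\Delta f=(T-n)f$,
$$4\Delta\sqrt f=(S_f-2n)\sqrt f.$$
Thus $\sqrt f$, $\sqrt g$ and their Laplacians lie in $L^2(\mathbb R^n)$. Plancherel's theorem gives $\int\sqrt g\,\Delta\sqrt f=\int\sqrt f\,\Delta\sqrt g$, that is, $\int\sqrt{fg}\,(S_f-S_g)=0$. Therefore
$$m(Q)-m(P)=\int(\sqrt g-\sqrt f)\big(\sqrt f\,S_f+\sqrt g\,S_g\big).$$
For $k\in\{f,g\}$, Hölder's inequality under the density $k$ gives
$$\int(\sqrt g-\sqrt f)_+\sqrt k\,S_k\le2\chi_q\Big(\int(\sqrt g-\sqrt f)_+^p\,k^{1-p/2}\Big)^{1/p}.$$
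On $\{g>f\}$, the last integrand is at most $(\sqrt g-\sqrt f)\sqrt g\le g-f$. The bound follows by symmetry. Weak convergence of inputs implies $\tau\to0$, by Scheffé's lemma. ∎

For compactly supported $P$, the estimator $\hat X$ is bounded. Its risk $R_P(x)=\mathbb E|\hat X(x+N)-x|^2$ is smooth, and differentiating the Gaussian kernel gives
$$\nabla R_P(x)=\mathbb E\big[N\,|\hat X(x+N)-x|^2\big]-2\,\mathbb E\big[\hat X(x+N)-x\big].\tag{4}$$

**Lemma 2.** *For $1<p\le\infty$,*
$$L_{n,p}\le\sup_P\|\nabla R_P\|_{L^q(P)}\le3(n+q),\tag{5}$$
*where $P$ ranges over compactly supported laws. For $1<p\le2$, the supremum is at most*
$$\|\xi_+\|_p\,\chi_q+2\sqrt{(n+1)\chi_q}.\tag{6}$$

*Proof:* Let $(X,Z)$ be a bounded coupling. Put $V=Z-X$ and $X_t=X+tV$, and let $P_t$ be the law of $X_t$. The function $t\mapsto m(P_t)$ is continuous by Lemma 1. Also $m(P_{t+s})\le\mathbb ER_{P_t}(X_t+sV)$, with equality at $s=0$. Its upper right Dini derivative therefore satisfies
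$$D^+m(P_t)\le\mathbb E[V\cdot\nabla R_{P_t}(X_t)].\tag{7}$$
Hölder's inequality and symmetry give the first bound in (5) for bounded couplings. For a general coupling, use $(X,Z)\mathbf 1\{|X|+|Z|\le k\}$, which does not increase $|V|$, and let $k\to\infty$ using Lemma 1.

Now let $p\le2$, and let $V$ be a function of $X\sim P$ with $\|V\|_p\le1$. Substitute $\hat X(Y)-X=N-\eta(Y)$ in (4). Since $\mathbb E[N|N|^2]=0$,
$$\mathbb E[V\cdot\nabla R_P(X)]=\mathbb E\big[(V\cdot N)|\eta(Y)|^2\big]-2\,\mathbb E\big[((V\cdot N)N-V)\cdot\eta(Y)\big].$$
The first term is at most $\|\xi_+\|_p\chi_q$. Given $V$, the vector $(V\cdot N)N-V$ has mean square $(n+1)|V|^2$, so its $L^p$ norm is at most $\sqrt{n+1}$. Also $\|\eta(Y)\|_q\le\sqrt{\chi_q}$. Duality now gives (6).

Since $\|\xi_+\|_p\le1/\sqrt2$, the quantity (6) is at most $3(n+q)$. For $q=2$ it is at most $3(n+1)$, which covers $q<2$. ∎

*Proof of Proposition 1:* Let $\mathcal E$ be the estimation error for the input $X_t$ above. By (4), the right side of (7) is at most $\|V\|_2\big(\|\mathcal E\|_4^2/\sqrt2+2\|\mathcal E\|_2\big)$. Moreover,
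$$\|\mathcal E\|_4^2\le4\big((1-t)\|X\|_4^2+t\|Z\|_4^2\big),\qquad\|\mathcal E\|_2\le(1-t)\sigma_X+t\sigma_Z.$$
Integrate over $t$, remove the truncation as before, and rescale by $\sqrt{\mathsf{snr}}$. ∎

## Appendix B: Lower Bounds

**Lemma 3.** *Fix $t>0$. For small $\epsilon>0$ there are two-point laws $P^-,P^+$ such that $W_p(P^-,P^+)\le2t\epsilon^{1/p}$ for all $p$, and*
$$m(P^-)-m(P^+)=2\epsilon\log(1/\epsilon)\,\big(2\Phi(t)-1+o(1)\big)$$
*as $\epsilon\to0$, uniformly in $n$.*

*Proof:* Put $\lambda=\sqrt{2\log(1/\epsilon)}$ and $a=\lambda+s$, with $s=\pm t$. Let $X=(a,0,\dots,0)$ with probability $\epsilon$, and $X=0$ otherwise. With $\Pi=\mathbb P\{X\ne0|Y\}$, the MMSE is
$$a^2\,\mathbb E[\Pi(1-\Pi)]=a^2\epsilon\,\mathbb E[1-\Pi\,|\,X\ne0].$$
Given $X\neq0$, and writing $\xi$ for the first coordinate of $N$,
$$\frac\Pi{1-\Pi}=\frac{\exp(a\xi+(a^2-\lambda^2)/2)}{1-\epsilon}=\exp\big(a(\xi+s+o(1))\big).$$
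By bounded convergence, the MMSE equals $\epsilon\lambda^2(\Phi(-s)+o(1))$. The two laws differ by moving mass $\epsilon$ a distance $2t$. ∎

**Lemma 4.** *Fix $\rho,t>0$, and put $\sigma=\sqrt{2\rho(\rho+2)}$. There are finitely supported laws $P_n^-,P_n^+$ on $\mathbb R^n$ such that, as $n\to\infty$, $W_\infty(P_n^-,P_n^+)\le t/\sqrt\rho+o(1)$ and*
$$m(P_n^-)-m(P_n^+)\ge\frac{n\rho}{1+\rho}\big(2\Phi(t/\sigma)-1-o(1)\big).$$

*Proof:* Draw $M=\lceil(1+\rho)^{n/2}\rceil$ independent codewords $X_k$ from $\mathcal N(0,I_n)$ conditioned on $n-1\le|x|^2\le n$. This shell has Gaussian measure at least $1/(C\sqrt n)$. Let $X$ be uniform on the codebook, and let $\bar I(\gamma)$ be the average of $I(X,\gamma)$ over codebooks.

Put $Y=\sqrt\gamma X_1+N$. Let $f$ be the output density of the code, and let $g$ be the density of $\mathcal N(0,(1+\gamma)I_n)$. Define
$$\jmath=\log\frac{\varphi_n(N)}{f(Y)},\qquad\imath=\log\frac{\varphi_n(N)}{g(Y)}.$$
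By symmetry, $\bar I(\gamma)=\mathbb E\jmath$. We have $\jmath\le\log M$ and $\mathbb E(\jmath-\imath)_+\le\mathbb E[g(Y)/f(Y)]=1$.

In the other direction, $\mathbb E\varphi_n(y-\sqrt\gamma X_k)\le C\sqrt n\,g(y)$. Jensen's inequality over $X_2,\dots,X_M$ gives $\mathbb E\jmath\ge-\mathbb E\log(M^{-1}+C\sqrt n\,e^{-\imath})$. Together these bounds show that
$$\bar I(\gamma)=\mathbb E\min\{\imath,\log M\}+O(\log n).$$

Direct computation gives
$$\imath=\frac n2\log(1+\gamma)+\frac{\gamma(|X_1|^2-|N|^2)+2\sqrt\gamma\,X_1\cdot N}{2(1+\gamma)}.$$
Take $\gamma=\rho+s/\sqrt n$ with $s$ fixed. Then $(\imath-\log M)/\sqrt n$ has bounded second moments and converges in law to $(s+\sigma\xi)/(2(1+\rho))$. Hence
$$\frac{\bar I(\rho+s/\sqrt n)-\log M}{\sqrt n}\longrightarrow\frac{\mathbb E\min\{0,s+\sigma\xi\}}{2(1+\rho)}.$$
By the I-MMSE relationship, the left side is concave in $s$, with derivative equal to the codebook average of $\mathsf{mmse}(X,\gamma)/(2n)$. The limit is differentiable, so the derivatives converge. The codebook average of $m(P_{\sqrt\gamma X})/n$ thus tends to $\frac\rho{1+\rho}\Phi(-s/\sigma)$.

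Let $\gamma_\pm=\rho\pm t/\sqrt n$, and let $P_n^\pm$ be the law of $\sqrt{\gamma_\pm}X$. Choose a codebook for which $m(P_n^-)-m(P_n^+)$ is at least its average. Finally,
$$W_\infty(P_n^-,P_n^+)\le\sqrt n\,(\sqrt{\gamma_+}-\sqrt{\gamma_-})\to t/\sqrt\rho.$$
∎

## Appendix C: Proofs of Theorems 1 and 2

Let $(X,Z)$ be a coupling with $\mathbb E|V|\le\delta$, where $V=Z-X$. For $K\ge1$, put $Z'=X+V\mathbf 1\{|V|\le K\}$. Then $\|Z'-X\|_p\le K^{1/q}\delta^{1/p}$ and $\mathbb P\{Z'\ne Z\}\le\delta/K$. Applying Lemma 1 to $Z'$ and $Z$ gives, for every $1<p\le2$,
$$\omega_{n,1}(\delta)\le\delta\,(K/\delta)^{1/q}\big(L_{n,p}+4\chi_q/K\big).\tag{8}$$

*Proof of Theorem 1:* Inequality (1) is (5) after rescaling. Taking $K=1$ and $q=2+\log(1/\delta)$ in (8) gives
$$\omega_{n,1}(\delta)\le7e\,\delta\,(n+2+\log(1/\delta)).$$
Since $\omega_{n,p}\le\omega_{n,1}$, this and (5) prove the upper bound in (2).

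Subdividing the path $X+tV$ shows that $\omega_{n,p}(k\delta)\le k\,\omega_{n,p}(\delta)$ for positive integers $k$. Therefore
$$\frac{\omega_{n,p}(\delta)}\delta\ge\frac{\omega_{n,p}(\delta')}{2\delta'}\qquad(\delta\le\delta').\tag{9}$$
Lemma 4 with $\rho=1$ and $t=1/2$ gives $\omega_{n,\infty}(1)\ge cn$ for large $n$. For the remaining finitely many $n$, compare $X=0$ with equiprobable $X=(\pm1,0,\dots,0)$. By (9), $\omega_{n,p}(\delta)\ge cn\delta$ for $\delta\le1$.

Let $\ell=\min\{q,\log(1/\delta)\}$. If $\ell$ is below a universal constant, the last bound suffices. Otherwise apply Lemma 3 with $t=1/2$ and $\epsilon=e^{-\ell}$. For $\delta'=\epsilon^{1/p}\ge\delta$, it gives
$$\omega_{n,p}(\delta')/\delta'\ge c\,\ell\,\epsilon^{1/q}\ge c\,\ell/e.$$
Another use of (9) completes the proof. ∎

*Proof of Theorem 2:* As $p\downarrow1$, $\|\xi_+\|_p\to1/\sqrt{2\pi}$. So (6) gives $\limsup L_{n,p}/q\le e^{-1}\sqrt{2/\pi}$. Taking $q=\log(1/\delta)$ in (8) then gives
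$$\limsup_{\delta\downarrow0}\frac{\omega_{n,1}(\delta)}{\delta\log(1/\delta)}\le\sqrt{\frac2\pi}+\frac8K,$$
and $K$ is arbitrary.

For the lower bounds, use Lemma 3 with $\epsilon=\delta/(2t)$ and with $\epsilon=e^{-q}$, respectively. The two lower limits are at least $(2\Phi(t)-1)/t$ and $(2\Phi(t)-1)/(et)$. Let $t\downarrow0$. ∎

## Appendix D: Proof of Theorem 3

For the upper bound, we follow the estimation error as a function of two coordinates of the noise: its radius, and its component along $\nabla R_P$. Lemma 5 shows that the increments of the error between nearby noise levels are almost orthogonal. This constrains the limit to a planar problem, whose value is bounded in Lemma 6.

**Lemma 5.** *If $P$ is compactly supported and $\zeta:\mathbb R^n\to\mathbb R^n$ is measurable with $|\zeta|\le1$, then*
$$\mathbb E\big[(\zeta(Y)\cdot(\hat X(Y)-X))^2\big]\le Cn^{3/4},$$
*where $C$ is universal.*

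*Proof:* The Jacobian of $\hat X$ is $\Sigma(y)=\operatorname{Cov}(X|Y=y)=\operatorname{Cov}(N|Y=y)$. The quantity to be bounded equals $\mathbb E[\zeta^{\mathsf T}\Sigma\zeta]\le(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}$. Gaussian integration by parts in $N$ gives
$$\mathbb E\big[(|N|^2-n)|\hat X(Y)-X|^2\big]=2\,\mathbb E\big[N^{\mathsf T}\Sigma(Y)(N-\eta(Y))\big]=2\,\mathbb E\operatorname{tr}\Sigma(Y)^2.$$
By the Cauchy–Schwarz inequality, the left side is at most $4\chi_2\sqrt{2n}$. ∎

Let $\psi(r)=e^{-r^2}/\sqrt\pi$, with distribution function $\Psi$.

**Lemma 6.** *Let $b,h$ be locally integrable functions of $(r,t)\in\mathbb R^2$ with the following properties.*

*(i) $\partial_tb=\partial_rh$ in the sense of distributions.*

*(ii) For all $k\ge1$, $0=s_1<\dots<s_k$ and real $a_1,\dots,a_{k+1}$, almost everywhere,*
$$\sum_{j=1}^{k+1}\big[2a_j(h_j-h_{j-1})-a_j^2(b_j-b_{j-1})\big]\le1.$$
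*Here $(b_j,h_j)=(b,h)(r+s_j,t)$ for $1\le j\le k$, while $(b_0,h_0)=(0,0)$ and $(b_{k+1},h_{k+1})=(1,0)$.*

*Then $\iint t\,b(r,t)\psi(r)\varphi(t)\,dr\,dt\le\kappa_+$.*

*Proof:* Letting one $a_j$ tend to infinity shows that $b_j\ge b_{j-1}$ almost everywhere. In particular, $0\le b\le1$. Both hypotheses are preserved by translations and convex combinations, and they hold for the pair $(\Psi(r),0)$. We may therefore mollify, and then mix in a small multiple of this pair. By dominated convergence, it suffices to treat smooth $b,h$ with $0<b<1$ and $\partial_rb>0$.

Write $\Delta b_j,\Delta h_j$ for the increments in (ii). Optimizing over the $a_j$ gives $\sum(\Delta h_j)^2/\Delta b_j\le1$. Since $\sum\Delta h_j=0$ and $\sum\Delta b_j=1$, for every real $c$,
$$\sum_j\frac{(\Delta h_j+c\,\Delta b_j)^2}{\Delta b_j}\le1+c^2.$$
Drop the two end terms, refine the partition, and use (i). This gives
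$$\int\Big(c+\frac{\partial_tb}{\partial_rb}\Big)^2\partial_rb\,dr\le1+c^2\qquad\text{for every }t.\tag{10}$$

Fix $T>0$, and let $\Upsilon(T)=\max_{s>0}\operatorname{erf}(sT)/(1+s^2)$, attained at $s_*$. Take $c=1/s_*$. Then
$$\operatorname{erf}(sT)\le\Upsilon(T)\,\frac{(s+c)^2}{1+c^2}\qquad(s\ge0),\tag{11}$$
because the left side is concave, the right side is convex, and their values and derivatives agree at $s_*$.

For $0<\beta<1$, define the level curve $r_\beta(t)=\inf\{r:b(r,t)>\beta\}\in[-\infty,\infty]$. It is continuous as a map into the extended line. Where it is finite, it is smooth, with $r_\beta'=-\partial_tb/\partial_rb$. Put
$$K_\beta=\frac1{2T}\int_{-T}^T(c-r_\beta'(t))^2\,\mathbf 1\{|r_\beta(t)|<\infty\}\,dt.$$
Substituting $\beta=b(r,t)$ in (10) gives $\int_0^1K_\beta\,d\beta\le1+c^2$.

If $K_\beta<\infty$, the curve has bounded variation on each subinterval of $[-T,T]$ where it is finite. By continuity, it is then either finite throughout $[-T,T]$, or identically $+\infty$, or identically $-\infty$ there. In the finite case, put $s=(r_\beta(-T)-r_\beta(T))/(2T)$. Jensen's inequality gives $(s+c)^2\le K_\beta$. For $s\ge0$, an interval of length $2sT$ has $\psi$-measure at most $\operatorname{erf}(sT)$. So (11) yields
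$$\Psi(r_\beta(-T))-\Psi(r_\beta(T))\le\Upsilon(T)\frac{K_\beta}{1+c^2}.$$
This also holds when $s<0$ or the curve is infinite, since the left side is then nonpositive.

Integrating over $\beta$, we obtain
$$\int\psi(r)\,[b(r,T)-b(r,-T)]\,dr\le\Upsilon(T).$$
Multiply by $T\varphi(T)$ and integrate over $T>0$. ∎

*Proof of Theorem 3:* The lower bound follows from Lemma 4 and (3) on letting $n\to\infty$ and then $t\downarrow0$, because
$$\frac{\rho}{1+\rho}\cdot\frac{2\Phi(t/\sigma)-1}{t/\sqrt\rho}\longrightarrow\frac\rho{(1+\rho)\sqrt{\pi(\rho+2)}}.$$

For the upper bound, (5) shows that $|\nabla R_P|/n$ is bounded in $L^{2q}(P)$, uniformly in $n$ and $P$. By the first inequality in (5), it is thus enough to prove that, for each $\epsilon>0$,
$$\sup_PP\{|\nabla R_P|>(\kappa_++\epsilon)n\}\to0,$$
where $P$ is compactly supported. Suppose instead that, along a sequence of dimensions and laws, these events have probability at least $\alpha>0$. Let $\mathbb E'$ denote expectation conditioned on the event. The event depends only on $X$, so the noise remains independent and Gaussian.

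*Step 1: The limiting functions.* Put $v=\nabla R_P(X)/|\nabla R_P(X)|$. For $w\in\mathbb R^n$, define
$$u(w)=\frac{\hat X(X+w)-X}{\sqrt n},\qquad B(w)=\frac{u(w)\cdot w}{\sqrt n},\qquad H(w)=u(w)\cdot v,$$
together with $r(w)=|w|-\sqrt n$ and $G(w)=v\cdot w$. An omitted argument means $w=N$.

Since $u=(N-\eta(Y))/\sqrt n$, every moment of $|u|$, $B$ and $H$ is bounded in $n$. The pair $(r,G)$ converges in law to the density $\psi(r)\varphi(t)$. Pass to a subsequence along which $(r,G,B,H)$ converges in law under $\mathbb E'$. In the limit law, let $b$ and $h$ be the conditional means of the last two coordinates given the first two.

Lemma 5, applied to the direction of $\eta(Y)$, gives $B-|u|^2=u\cdot\eta(Y)/\sqrt n\to0$ in probability. By (4),
$$\kappa_++\epsilon\le\mathbb E'[G|u|^2]-2n^{-1/2}\,\mathbb E'H\longrightarrow\iint t\,b\,\psi\varphi.$$
This contradicts Lemma 6 once (i) and (ii) are verified.

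*Step 2: Property (i).* Let $\theta\in C_c^\infty(\mathbb R^2)$ and $\Theta(w)=\theta(r(w),G(w))\varphi_n(w)$. For large $n$, $\Theta$ is smooth and compactly supported. The Jacobian of $u$ is symmetric, so integration by parts gives, for each value of $X$,
$$\begin{aligned}0&=\int\sum_{i,j}u_i\,\partial_j\big[\Theta\,(w_iv_j-v_iw_j)\big]\,dw\\&=\int u\cdot\big[(v\cdot\nabla\Theta)\,w-(w\cdot\nabla\Theta+(n-1)\Theta)\,v\big]\,dw.\end{aligned}$$
Here
$$\frac{v\cdot\nabla\Theta}{\varphi_n}=\frac{G}{|w|}\partial_r\theta+\partial_t\theta-G\theta,\qquad\frac{w\cdot\nabla\Theta}{\varphi_n}=|w|\,\partial_r\theta+G\,\partial_t\theta-|w|^2\theta.$$
Divide by $\sqrt n$ and use $|w|^2-n=2\sqrt n\,r+r^2$. This gives
$$\mathbb E'[B(\partial_t\theta-G\theta)]-\mathbb E'[H(\partial_r\theta-2r\theta)]=O(n^{-1/2}).$$
In the limit, $\iint b\,\partial_t(\theta\psi\varphi)=\iint h\,\partial_r(\theta\psi\varphi)$, which is (i).

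*Step 3: Property (ii).* Take a standard Brownian motion in $\mathbb R^n$, independent of $X$. Let $N_j$ be its value at time $1+2s_j/\sqrt n$, with $N_1=N$. In probability,
$$r(N_j)-r(N)\to s_j,\qquad G(N_j)-G(N)\to0,\qquad|N_j-N|/\sqrt n\to0.\tag{12}$$
Let $\Lambda_j$ be the density of the law of $N_j$ with respect to that of $N$. Direct computation gives $\mathbb E\Lambda_j(N)^2=(1-4s_j^2/n)^{-n/2}=O(1)$ and, uniformly for bounded $r(w)$,
$$\Lambda_j(w)=e^{2s_jr(w)-s_j^2}+o(1)=\frac{\psi(r(w)-s_j)}{\psi(r(w))}+o(1).\tag{13}$$

Write $u^{(j)}=u(N_j)$. By the Cauchy–Schwarz inequality, these vectors have bounded moments of every order. By the same inequality and Lemma 5,
$$\mathbb E'|u^{(i)}\cdot\zeta(X+N_i)|=O(n^{-1/8}),$$
uniformly over $|\zeta|\le1$. We apply this to the directions of two vectors.

- The vector $N_i/\sqrt n-u^{(i)}$ is a function of $X+N_i$.
- For $j>i$, the vector $u^{(j)}-u^{(i)}$ is a function of $X+N_i$ once we condition on the independent increment $N_j-N_i$.

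Put $u^{(0)}=0$ and $u^{(k+1)}=N/\sqrt n$. Set $(B_j,H_j)=(B(N_j),H(N_j))$ for $1\le j\le k$, with $(B_0,H_0)=(0,0)$ and $(B_{k+1},H_{k+1})=(1,0)$. The two applications and (12) show that, for $0\le i\le j\le k+1$,
$$u^{(i)}\cdot u^{(j)}=B_i+o(1),\qquad v\cdot u^{(j)}=H_j+o(1).$$
The errors vanish in probability, and hence in $L^1$ by the moment bounds. Consequently,
$$\begin{aligned}0&\le\Big|v-\sum_{j=1}^{k+1}a_j(u^{(j)}-u^{(j-1)})\Big|^2\\&=1-\sum_{j=1}^{k+1}\big[2a_j(H_j-H_{j-1})-a_j^2(B_j-B_{j-1})\big]+o(1).\end{aligned}$$

Multiply by $\theta(r,G)$, where $\theta\ge0$ is continuous and compactly supported, and take $\mathbb E'$. For $1\le j\le k$, (12) and (13) give
$$\begin{aligned}\mathbb E'[\theta(r,G)B_j]&=\mathbb E'[\theta(r-s_j,G)\,B\,\Lambda_j(N)]+o(1)\\&\longrightarrow\iint\theta(r,t)\,b(r+s_j,t)\,\psi(r)\varphi(t)\,dr\,dt.\end{aligned}$$
The same holds for $H_j$ and $h$. Since $\theta$ is arbitrary, (ii) follows. ∎

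## Appendix E: Proof of Theorem 4

The implications b) ⇒ c) ⇒ d) are immediate.

*a) ⇒ b).* Let $f$ be the noise density. By continuity of translation in $L^1$,
$$\tau(\epsilon)=\epsilon+\tfrac12\sup_{|z|\le\epsilon}\|f-f(\cdot-z)\|_1\to0\quad\text{as }\epsilon\to0.$$
Suppose that $P,Q$ are at Lévy–Prokhorov distance less than $\epsilon$. Strassen's theorem [13] provides a coupling $(X,Z)$ with $\mathbb P\{|X-Z|>\epsilon\}\le\epsilon$. Conditionally on $(X,Z)$, couple the outputs $Y=X+N$ and $Y'=Z+N'$ maximally. Outside an event of probability at most $\tau=\tau(\epsilon)$, we have $Y=Y'$ and $|N-N'|\le\epsilon$.

For $K>0$, put $a_K=\|N\mathbf 1\{|N|>K\}\|_2$. Let $g(y)$ be a version of $\mathbb E[N\mathbf 1\{|N|\le K\}|Y=y]$ that is bounded by $K$. Then
$$\begin{aligned}\|N'-N\|_2&\le\epsilon+2a_K+2K\sqrt\tau,\\\|N-g(Y)\|_2&\le\sqrt{m_\mu(P)}+a_K,\\\|g(Y)-g(Y')\|_2&\le2K\sqrt\tau.\end{aligned}$$
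Using $g(Y')$ to estimate $N'$ gives
$$\sqrt{m_\mu(Q)}\le\sqrt{m_\mu(P)}+\epsilon+3a_K+4K\sqrt\tau.$$
Choose $K$ large and then $\epsilon$ small. Symmetry and the bound $m_\mu\le\mathbb E|N|^2$ give b).

*d) ⇒ a).* Suppose that $\mu$ has a singular part of mass $\alpha>0$, carried by a Lebesgue-null Borel set $E$. Let $\nu$ be the normalized absolutely continuous part. If $\alpha=1$, terms with the factor $1-\alpha$ are read as zero. Let $P=\mathcal N(0,I_n)$.

By Fubini's theorem, $\mu(E+z)=0$ for almost every $z$. Partition $\mathbb R^n$ into cubes of side $1/k$, and choose a point $x_i$ in each cube so that $\mu(E+x_j-x_i)=0$ whenever $i\ne j$. Independent uniform choices have this property almost surely. Let $P_k$ place the $P$-mass of each cube at its chosen point. Then $W_\infty(P_k,P)\le\sqrt n/k$.

Under the input $P_k$, almost surely, $Y\in x_j+E$ if and only if $X=x_j$ and $N\in E$. The input is therefore recovered exactly when $N\in E$. On the remaining outputs, use the optimal estimator for the noise $\nu$. Since a) ⇒ c) applies to $\nu$,
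$$\limsup_km_\mu(P_k)\le(1-\alpha)\lim_km_\nu(P_k)=(1-\alpha)\,m_\nu(P).$$

Under the input $P$, write $\hat N(Y)=\mathbb E[N|Y]$. Then
$$m_\mu(P)\ge(1-\alpha)\,m_\nu(P)+\mathbb E\big[|N-\hat N(Y)|^2\mathbf 1\{N\in E\}\big].$$
If the last term vanished, some $z\in E$ would satisfy $\hat N(z+X)=z$ almost surely. Since $X$ has a positive density, $\hat N$ would be constant almost everywhere, and so $\hat N(Y)=\mathbb EN$ almost surely. The orthogonality principle would then give
$$0=\mathbb E[(N-\mathbb EN)\cdot Y]=\mathbb E|N-\mathbb EN|^2,$$
which is excluded. Hence $\limsup_km_\mu(P_k)<m_\mu(P)$, and d) fails. ∎
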